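# The Price of a Sample-Path Cost Constraint in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burnetas, Kanavetas and Katehakis studied bandit policies that respect a known sampling budget in every period and on every sample path. We determine how much regret could be saved if the budget had to be met only at the horizon. We consider $k$ Normal populations with means in known intervals, and assume that the nonzero optimal sampling frequencies of the unknown populations are bounded away from zero. The worst-case ratio of the two minimax regrets is then $(2+o(1))\log k$. The lower bound holds even when their asymptotic regret constant is identically zero. With $L$ constraints the ratio has order $L\log(k/L)$. For even $L$ and a single unknown population it is $(L+o(1))\log k$.

## 1. Introduction

A controller draws one sample per period from one of $k$ independent populations. The outcomes of population $j$ are i.i.d. Normal with variance one and mean $\theta_j$. This mean lies in a known interval $\Theta_j=[l_j,u_j]\subseteq[0,1]$. We call the population *known* if $l_j=u_j$ and *unknown* otherwise, and we put $\Theta=\prod_j\Theta_j$.

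A sample from $j$ has a known cost $c^j\in\mathbb R^L$, and a budget $c^0\in\mathbb R^L$ arrives in each period. Only the net costs $\delta^j=c^j-c^0$ matter. Vector inequalities are componentwise, and we assume that some population $o$ has $\delta^o<0$.

Policies are adaptive, may randomize, and may depend on the horizon $n$. Let $T^j_\pi(t)$ be the number of samples that policy $\pi$ takes from $j$ in the first $t$ periods. The policy is *feasible* if, almost surely,
$$\sum_j \delta^j\,T^j_\pi(t)\le 0,\qquad t=1,\dots,n. \tag{1}$$
It is *terminally feasible* if this holds at $t=n$. Let $V_n$ and $U_n$ be the minimax regrets over $\Theta$ of feasible and of terminally feasible policies, respectively. Then $U_n\le V_n$.

Burnetas, Kanavetas and Katehakis (2015), henceforth BKK, imposed (1) with $L=1$. They proved an asymptotic lower bound $M(\theta)\log n$ on the regret of uniformly fast policies, and gave conditions under which a block policy attains it. Their lower bound uses the constraint only in the period at which regret is measured. Hence $M(\theta)$ does not reveal whether the earlier constraints in (1) cost anything.

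We show that they do, and we find how much. The reason is that a terminally feasible policy can sample an expensive population first and decide later how to pay for it. A feasible policy must choose its cheap populations before it sees the outcomes that they finance.

Theorem 1 gives instances with one constraint in which
$$V_n/U_n\ \ge\ 2\log k-\log\log k-O(1).$$
Theorem 2 shows that, with one constraint,
$$V_n\le(2\log k+C_p)(U_n+1)+B.$$
Here $B$ depends only on the costs, and $C_p$ depends only on a lower bound $p$ for the nonzero optimal sampling frequencies. Thus dropping all constraints but the last can improve the minimax regret by a factor of about $2\log k$, and by no more. The same theorems give the order $L\log(k/L)$ for $L$ constraints. Section 6 finds the leading constant for even $L$ when one population is unknown.

The asymptotic theory of bandits goes back to Lai and Robbins (1985) and Burnetas and Katehakis (1996). Burnetas and Kanavetas (2012) observed that a long-run cost constraint lets a policy borrow. Burnetas, Kanavetas and Katehakis (2018) extended (1) to several resources. Terminal budgets are the subject of bandits with knapsacks, cf. Badanidiyuru et al. (2013) and Flajolet and Jaillet (2015).

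For constraints imposed in every period, Kumar and Kleinberg (2022) and Elumar et al. (2025) obtain logarithmic regret with random costs. The lower bound of Elumar et al. uses instances in which the constraint holds automatically. Hadiji et al. (2024) constrain the sampling distribution of each period and show that forced sampling can give bounded regret. We know of no earlier separation of $V_n$ from $U_n$ for known costs, and of no earlier bound on their ratio.

Several of our tools come from elsewhere. The van Trees inequality was used for logarithmic regret bounds by Goldenshluger and Zeevi (2009) and Broder and Rusmevichientong (2012). Example B adapts the sawtooth approximation of a parabola in Yarotsky (2017); see also Ben-Tal and Nemirovski (2001) and Amenta and Ziegler (1999). Lemma 4 combines the information argument of Russo and Van Roy (2016) with minimax duality, as in Bubeck et al. (2015). Matching such a bound against two-point tests is in the spirit of Foster et al. (2021). Lemma 7 splits a convex loss into two-action losses, as in Schervish (1989).

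## 2. Model description – Preliminaries

Under complete information the benchmark is the linear program
$$z(\theta)=\max_{x\in P}\theta\cdot x,\qquad P=\Big\{x\ge0:\ \sum_jx_j=1,\ \sum_j\delta^jx_j\le0\Big\}.$$
Its dual is
$$z(\theta)=\min\{\lambda_0:\ \lambda\ge0,\ \ \lambda_0+\lambda\cdot\delta^j\ge\theta_j\ \text{ for all } j\}.$$
An optimal dual solution defines reduced costs $\phi_j=z(\theta)+\lambda\cdot\delta^j-\theta_j\ge0$. The *gap* of $x\in P$ is $g_\theta(x)=z(\theta)-\theta\cdot x\ge 0$.

A terminally feasible policy has frequency vector $y=T_\pi(n)/n\in P$, and its regret is
$$R_\pi(\theta,n)=nE_\theta\, g_\theta(y)\ \ge\ \sum_j\phi_j\,E_\theta T^j_\pi(n). \tag{2}$$
The quantities $V_n$ and $U_n$ are the values of $\inf_\pi\max_{\theta\in\Theta}R_\pi(\theta,n)$ over the two classes of policies.

Let $F$ be the set of basic feasible solutions (BFS) that are optimal for some $\theta\in\Theta$. Then $|F|\le\binom{k+L}{L+1}$. For $p\in(0,1]$ we use the following condition.

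**(C$_p$)** If $x\in F$, population $j$ is unknown, and $x_j>0$, then $x_j\ge p$.

Every instance satisfies (C$_p$) for some $p$. For $L=1$ one may take $p=1/(1+\kappa)$, where $\kappa$ is the ratio of the largest to the smallest nonzero $|\delta^j|$. Throughout, $C$ denotes a universal constant and $C_p$ a constant depending only on $p$. Their values may change from line to line.

**Definition 1.** The *price* $\rho(k,L,p)$ is the infimum of the numbers $\rho$ with the following property. For each choice of costs there is a finite $B$ such that $V_n\le\rho\,U_n+B$ for all $n$ and all $\Theta$ satisfying (C$_p$).

As with competitive ratios, the additive constant removes the effects of rounding.

## 3. Lower Bound for the Price

Both examples below have a single unknown population $a$, with
$$\theta_a=\tfrac12+r\tau,\qquad \tau\in[0,1],$$
where $0<r\le\frac12$ is known. In both, choosing a solution amounts to estimating $\tau$ on the grid $\{0,1/K,\dots,1\}$ under squared error. We write $Q=nr^2/2$ for the Fisher information about $\tau$ in $n/2$ outcomes of $a$.

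**Example A (one constraint).** Let $0<\beta\le\frac18$ and $\delta^a=1$. For $i=0,\dots,K$ put $\xi_i=i/K$ and $w_i=\frac12+\beta\xi_i$. Add a known population $i$ with
$$\delta^i=-s_i,\qquad s_i=\frac{w_i}{1-w_i},\qquad \theta_i=\frac{1-4\beta\xi_i-4\beta r\xi_i^2}{8(1-w_i)}\in[0,\tfrac13].$$
Let $x^i$ be the BFS with weight $w_i$ on $a$ and $1-w_i$ on $i$. Since $\theta_a>\theta_i$, every optimal BFS has this form, so (C$_{1/2}$) holds. Direct computation gives
$$\theta\cdot x^i=\tfrac38+\tfrac{r\tau}2+\tfrac{\beta r}2\big[\tau^2-(\xi_i-\tau)^2\big].$$
Some grid point is within $1/(2K)$ of $\tau$, and therefore
$$\frac{\beta r}2\Big[(\xi_i-\tau)^2-\frac1{4K^2}\Big]\le g_\theta(x^i)\le\frac{\beta r}2(\xi_i-\tau)^2. \tag{3}$$

**Lemma 1.** In Example A, for even $n$,
$$U_n\le1+\frac\beta r\Big(1+\frac Q{4K^2}\Big),\qquad V_n\ge\frac\beta r\Big(\frac{\log(1+Q/40)}{1+2\beta}-\frac Q{4K^2}\Big). \tag{4}$$

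With more constraints, the same grid can be generated by far fewer populations.

**Example B ($2D$ constraints).** Let $K=m^D$ and $0<\beta\le1/(8D)$. Besides $a$, there is a known population $o$, and there are known populations $(\ell,i)$ for $1\le\ell\le D$ and $0\le i\le m$. Put $\omega_{1,i}=\frac1{2D}-\frac{\beta i}m$, and $\omega_{\ell,i}=\frac1{2D}$ for $\ell\ge2$. Define linear functions of $x$ by
$$q_{\ell,i}=\frac{x_{\ell,i}}{\omega_{\ell,i}},\qquad \xi_\ell=\sum_i\frac im\,q_{\ell,i},\qquad \psi_\ell=\sum_{i\text{ odd}}q_{\ell,i}.$$
Let $\Lambda_1,\dots,\Lambda_{2D-1}$ be the linear forms
$$\sum_iq_{\ell,i}-\sum_{j\ne o}x_j\quad(\ell\le D),\qquad\qquad \xi_{\ell+1}-\psi_\ell\quad(\ell<D),$$
and let $\Lambda_{2D}$ be minus their sum. The cost constraints are $\Lambda_h(x)-x_o\le0$ for $h=1,\dots,2D$. In particular $\delta^o<0$.

To define the means, put $\chi(\xi)=\xi(1-\xi)$ and
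$$\Psi(x)=\sum_{\ell}m^{-2(\ell-1)}\sum_i\chi(i/m)\,q_{\ell,i}.$$
Set $\theta_o=0$ and $\theta_{\ell,i}=\frac12+r\mu_{\ell,i}$, where the $\mu_{\ell,i}$ are the coefficients of the linear form $\frac\beta2(\Psi-\xi_1)$. For small $r$ all means lie in $[0,1]$.

**Lemma 2.** In Example B fix $D,m,\beta,Q$, and let $n\to\infty$ with $r=\sqrt{2Q/n}$. Then (C$_{1/2}$) holds for large $n$, and both bounds in (4) hold up to an error $o(1/r)$.

**Theorem 1.** *Let $K\ge4$. Suppose that either*

- *$L=1$ and $k=K+2$, or*
- *$L=2D$, $k=D(m+1)+2$ and $K=m^D$.*

*Then there are fixed costs, and parameter sets $\Theta^{(n)}$ that have one unknown population and satisfy (C$_{1/2}$), such that along even $n$,*
$$V_n\to\infty\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{V_n}{U_n}\ge2\log K-\log\log K-C.$$

**Proof.** Use Example A (with $D=1$ in what follows) or Example B. Take
$$Q=\frac{K^2}{\log K},\qquad \beta=\min\Big\{\frac1{8D},\frac1{\log K}\Big\},\qquad r=\sqrt{2Q/n}.$$
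The costs do not depend on $n$. For $K\ge4$ the bracket in the lower bound of (4) is positive, so $V_n\to\infty$. That bracket is also at least $2\log K-\log\log K-C$. The bracket in the upper bound equals $1+1/(4\log K)$. Dividing the two proves the claim. $\square$

**Remark 1.** In Example A no suboptimal population can become optimal through a change of its own parameter. Hence the constant $M(\theta)$ of BKK is zero on all of $\Theta$. Nevertheless, with $r=\frac12$, $\beta=\frac18$ and $K=\lceil\sqrt n\,\rceil$, Lemma 1 gives
$$U_n\le2,\qquad V_n\ge\tfrac15\log n-C.$$

## 4. Blocks and Block Plans

Like BKK, we build policies from blocks that each follow one BFS. Our blocks have real lengths, and fractions of samples are carried from one block to the next.

A *block plan* divides the interval $[0,n]$ into consecutive blocks and uses one $x\in F$ in each. Let $x(t)$ be the BFS in use at time $t$, and let $X(t)=\int_0^tx(t')\,dt'$. A block starting at time $t$ may be chosen using the first $\lfloor X_j(t)\rfloor$ outcomes of each population $j$. The regret of the plan is $E_\theta\int_0^ng_\theta(x(t))\,dt$.

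Let $B_0$ be the least integer with $B_0\delta^o+\sum_j|\delta^j|\le0$, where absolute values are taken componentwise. From now on $B=B_0+k$.

**Lemma 3.** For every block plan there is a feasible policy whose regret exceeds that of the plan by at most $B$, at every $\theta$.

**Lemma 4.** Assume (C$_p$), and let $\alpha,\gamma\ge0$. Suppose that for every $\Theta$-valued random vector $\vartheta$, with coordinate variances $v_j$, some $x\in F$ satisfies
$$E\,g_\vartheta(x)\le\alpha+\gamma\max_{j:\,x_j>0}v_j. \tag{5}$$
Then $V_n\le n\alpha+\frac{5\gamma}{2p}\log|F|+B$.

## 5. Policies that Match the Lower Bound

Assume (C$_p$), fix $n$, and put
$$U=U_n+1,\qquad \epsilon=\frac Un,\qquad d=\frac1{2\sqrt n},\qquad \eta=\frac{5\epsilon}p.$$
Some terminally feasible policy $\pi'$ has regret at most $U$ throughout $\Theta$. We use its existence only to restrict the shape of $z$.

**Lemma 5.** If $\theta\pm\Delta\in\Theta$ and $\|\Delta\|_\infty\le d$, then
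$$z(\theta+\Delta)+z(\theta-\Delta)-2z(\theta)\le4\epsilon.$$

There are two regimes. When $\eta>d$, that is, when $U>p\sqrt n/10$, the price is of lower order.

**Proposition 1.** If $\eta>d$, then $V_n\le C_pU\sqrt{1+\log|F|}+B$.

In the other regime, each population whose uncertainty matters belongs to every relevant optimal solution.

**Lemma 6.** Let $\eta\le d$. There are a set $A$ of unknown populations and a box $\Theta^\circ\subseteq\Theta$, whose factors outside $A$ are single points, with the following property. Every BFS $x$ that is optimal at some point of $\Theta^\circ$ satisfies
$$x_j\ge p\quad(j\in A),\qquad\qquad g_\theta(x)\le g_{\theta^\circ}(x)+2\eta\quad(\theta\in\Theta).$$
Here $\theta^\circ$ is the projection of $\theta$ on $\Theta^\circ$.

**Proposition 2.** If $\eta\le d$, then $V_n\le C_pU(1+\log|F|)+B$.

The exact constant comes from the case $A=\{a\}$. Then $\Theta^\circ$ is a segment, which we identify with its $a$-th factor $J$. The restriction of $z$ to $J$ is a convex piecewise linear function $f$, with slopes in $[p,1]$. Let $\mu=f''$ be the measure that gives each breakpoint inside $J$ a mass equal to its jump in slope. Let $J_0$ be the set of points of $J$ at distance at least $d$ from both ends.

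**Lemma 7.** Let $I\subseteq J_0$ be a closed interval, and let $w$ be the right derivative of $f$ at the right end of $I$. Then

**(i)** $\mu(I)\le32U(|I|+d)$,

**(ii)** $\mu(I)\le2Uw|I|+C_pUd$.

When $J_0\neq\emptyset$ we use the following plan.

**PLUG-IN BLOCK PLAN $\pi^0$.** Block $i=0,1,\dots$ starts with $i$ outcomes of $a$ available.

**Step 1.** Project their mean $\hat\theta_i$ on $J_0$. For $i=0$, take any point of $J_0$. Let $x^i$ be an optimal BFS at that point.

**Step 2.** Use $x^i$ for time $1/x^i_a$, which yields one more outcome of $a$. Stop when time $n$ is reached.

**Proposition 3.** Let $\eta\le d$ and $A=\{a\}$. If $f$ has at most $N$ breakpoints, where $N\ge1$, then $V_n\le(2\log N+C_p)U+B$.

**Theorem 2.** *Under (C$_p$), for every $n$,*
$$V_n\le C_p(1+\log|F|)(U_n+1)+B.$$
*If $L=1$, then also*
$$V_n\le(2\log k+C_p)(U_n+1)+B.$$

**Proof.** The first claim follows from Propositions 1 and 2.

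Let $L=1$, so that $|F|\le k^2$. If $\eta>d$, use Proposition 1 and the inequality $C_p\sqrt{1+2\log k}\le 1+2\log k+C_p^2/4$.

Now let $\eta\le d$. A BFS has at most two positive coordinates and is determined by its support. Hence $|A|\le2$.

If $|A|$ is $0$ or $2$, a single BFS is optimal on all of $\Theta^\circ$. By Lemmas 6 and 3, using it throughout gives $V_n\le2n\eta+B=10U/p+B$.

If $A=\{a\}$, at most $k$ BFS use $a$. Proposition 3 then applies with $N=k$. $\square$

**Corollary 1.** *Let $p\le\frac12$. For $k\ge6$,*
$$2\log k-\log\log k-C\ \le\ \rho(k,1,p)\ \le\ 2\log k+C_p.$$
*For $L\ge2$ and $k\ge4L$,*
$$C^{-1}L\log(k/L)\ \le\ \rho(k,L,p)\ \le\ C_p\,L\log(k/L).$$

**Proof.** The upper bounds follow from Theorem 2 and the bound $|F|\le\big(e(k+L)/(L+1)\big)^{L+1}$.

In Theorem 1 we have $V_n\to\infty$. So the price is at least $\liminf V_n/U_n$, and in particular at least $1$. This settles $L=1$.

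For $L\ge2$, take $D=\lfloor L/2\rfloor$ and $m=\lfloor(k-2)/D\rfloor-1\ge k/L$. Duplicate known populations and constraints to reach exactly $k$ and $L$. Then $\log K\ge\frac L3\log(k/L)$, and $\rho\ge\max\{1,\log K-C\}$. $\square$

**Remark 2.** The lower bounds apply to all feasible policies, including those that know $n$. The policies behind Theorem 2 use $n$ and $U_n$, and Lemma 4 is not constructive. We do not know whether the dependence on $p$ can be removed, or whether the term $\log\log k$ is needed.

## 6. A Single Unknown Population

When only one mean is unknown, the leading constant can be found for every even $L$. It is determined by the upper bound theorem of McMullen (1970). That theorem implies that, for fixed $s$, a polyhedron given by $h$ inequalities in $\mathbb R^s$ has $O(h^{\lfloor s/2\rfloor})$ vertices.

**Corollary 2.** *Fix an even $L$ and $p\le\frac12$. Over instances with one unknown population, the price is $L\log k+O(\log\log k)$ as $k\to\infty$.*

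**Proof.** The lower bound is Theorem 1 with $D=L/2$ and $m\sim2k/L$.

For the upper bound, Proposition 1 covers the case $\eta>d$. The case $A=\emptyset$ is handled as in Theorem 2. So let $A=\{a\}$.

Let $\mathcal D\subset\mathbb R^{L+1}$ be defined by $\lambda\ge0$ and the dual constraints of the known populations. This polyhedron contains no line. Population $a$ is used at every point of $J$, so complementary slackness gives
$$f(b)=\min\{\lambda_0:\ (\lambda_0,\lambda)\in\mathcal D,\ \lambda_0+\lambda\cdot\delta^a=b\},\qquad b\in J.$$
Thus each breakpoint of $f$ gives a vertex of a planar linear image of $\mathcal D$, and that vertex is the image of a vertex of $\mathcal D$. It follows that $N=O(k^{L/2})$, and Proposition 3 completes the proof. $\square$

**Remark 3.** Theorem 2 fails if the sets $\Theta_j$ are not required to be intervals. Take Example A with $K=1$, $\beta=\frac18$ and $r=4\sqrt{(\log n)/n}$, and allow only $\tau\in\{0,1\}$. There are three populations, and the wrong $x^i$ has gap $\beta r/2$.

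With $n/2$ outcomes of $a$, one identifies $\tau$ with error probability at most $e^{-nr^2/16}=1/n$. Hence $U_n\le2$.

With at most $r^{-2}$ outcomes, the average error probability is at least $\Phi(-\frac12)$, where $\Phi$ is the standard Normal distribution function. Inequality (6) below then gives $V_n\ge C^{-1}\sqrt{n/\log n}$ for large even $n$.

## Appendix: Proofs

We use four standard facts.

- **Pinsker's inequality.** The laws of a policy's history under $\theta$ and $\theta'$ have total variation distance at most $\frac12\big(\sum_jE_\theta T^j(n)(\theta_j-\theta_j')^2\big)^{1/2}$.
- **The van Trees inequality** (Gill and Levit, 1995). Give $\tau$ the squared-sine prior on $[0,1]$, whose Fisher information is less than $40$. An estimator based on data with Fisher information $\mathcal I(\tau)$ has Bayes mean squared error at least $1/(E\,\mathcal I(\tau)+40)$. In our examples, the history up to period $t$ has $\mathcal I(\tau)=r^2E_\tau T^a(t)$.
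- **Hoffman's bound** (1952). For a fixed solvable system of linear inequalities, the distance from a point to the solution set is at most a constant times the largest violation at that point.
- **The minimax theorem** (Fan, 1953). For a convex set of continuous functions $R$ on a compact set $\Theta$, we have $\inf_R\max_\theta R(\theta)=\max_\nu\inf_R\int R\,d\nu$, where $\nu$ ranges over priors.

### Proof of Lemma 1

*Upper bound.* Take $n/2$ samples from $a$, form the unbiased estimate of $\tau$, and project it on $[0,1]$. Round the result at random, without bias, to a neighbouring grid point $\xi_i$. Then
$$E(\xi_i-\tau)^2\le \frac1Q+\frac1{4K^2}.$$
Raise the number of samples from $a$ to $\lfloor nw_i\rfloor$, and give all other periods to population $i$. This policy is terminally feasible. By (3) its regret is at most $1+\frac{n\beta r}2E(\xi_i-\tau)^2$, which gives the first bound.

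*Lower bound.* Fix a feasible policy. A sample from $i$ saves $s_i\ge1$ units of budget. The total savings are at least $n-T^a(n)$, and by feasibility they are at least $T^a(n)$. So they are at least $n/2$.

Lay the savings end to end in the order in which they are made. Let $i(\sigma)$ be the population whose sample covers the point $\sigma\in[0,n/2)$. By (1), at most $\sigma$ samples from $a$ precede that sample. Hence $i(\sigma)$ is a function of the first $\lfloor\sigma\rfloor$ outcomes of $a$ and of independent randomness whose law does not depend on $\tau$.

We have $\phi_a=0$, and $x^i$ exhausts the budget. Thus $g_\theta(x^i)=(1-w_i)\phi_i$, that is, $\phi_i/s_i=g_\theta(x^i)/w_i$. By (2),
$$R_\pi(\theta,n)\ \ge\ \frac2{1+2\beta}\int_0^{n/2}E_\theta\, g_\theta\big(x^{i(\sigma)}\big)\,d\sigma. \tag{6}$$
Average over the prior, and apply (3) and the van Trees inequality. The Bayes regret is at least
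$$\frac{\beta r}{1+2\beta}\int_0^{n/2}\Big(\frac1{r^2\sigma+40}-\frac1{4K^2}\Big)d\sigma,$$
which gives the second bound. $\square$

### Proof of Lemma 2

Implicit constants in this proof do not depend on $n$, $\tau$ or the policy.

*The gaps.* Let $P_0=\{x\in P:x_o=0\}$. The forms $\Lambda_h$ sum to zero, so they all vanish on $P_0$. For $x\in P_0$, therefore, each $q_{\ell,\cdot}$ is a probability vector, $\xi_{\ell+1}=\psi_\ell$, and $x_a=\frac12+\beta\xi_1$.

Let the random index $I$ have law $q_{\ell,\cdot}$. Parity is a 1-Lipschitz function on the integers, so $\operatorname{Var}I\ge\chi(\psi_\ell)$. Equality holds if $I$ is supported on two adjacent integers. Hence
$$E\chi(I/m)=\chi(\xi_\ell)-m^{-2}\operatorname{Var}I\le\chi(\xi_\ell)-m^{-2}\chi(\psi_\ell).$$
The sum over $\ell$ telescopes, giving $\Psi\le\chi(\xi_1)-m^{-2D}\chi(\psi_D)\le\chi(\xi_1)$. So on $P_0$,
$$\theta\cdot x\le\tfrac12+\tfrac{r\tau}2+\tfrac{\beta r}2\big[\tau^2-(\xi_1-\tau)^2\big]. \tag{7}$$

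Equality in (7) can be attained for each grid value of $\xi_1$. To see this, choose each $q_{\ell,\cdot}$ in turn on two adjacent integers, with mean $m\xi_\ell$. Then $\psi_\ell$ is a multiple of $m^{\ell-D}$, so $\psi_D\in\{0,1\}$. We call the resulting points *grid solutions*.

For a probability vector $x$, let $\bar x$ be its Euclidean projection on $P_0$. Hoffman's bound and the form of the means give
$$\|x-\bar x\|_1=O\big(x_o+\max_h|\Lambda_h(x)|\big),\qquad \theta\cdot x\le\theta\cdot\bar x-\tfrac12x_o+O(r)\|x-\bar x\|_1. \tag{8}$$
On $P$ we have $|\Lambda_h(x)|\le2Dx_o$. So for small $r$ every optimal solution lies in $P_0$, which proves (C$_{1/2}$). By (7), the lower bound in (3) holds on all of $P_0$, with $\xi_1(x)$ in place of $\xi_i$. The upper bound in (3) holds at the grid solutions.

*Upper bound.* Put $n'=n-B_0$, with $B_0$ as in Section 4. Take $\lfloor n'/2\rfloor$ samples from $a$, and select a grid solution $x$ as in Lemma 1. Bring the counts to $\lfloor n'x_j\rfloor$, and give the remaining periods to $o$. This is terminally feasible by the choice of $B_0$. The regret is at most $\frac\beta r\big(1+\frac Q{4K^2}\big)+O(1)$.

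*Lower bound.* Fix an integer $W$ and a feasible policy, and put $n_i=\lfloor in/W\rfloor$. Let $y^i$ be the frequency vector over the periods in $(n_{i-1},n_i]$. By (1), $|\Lambda_h(T(t))|\le2D\,T^o(n)$ for every $t\le n$. So (8) gives
$$(n_i-n_{i-1})\|y^i-\bar y^i\|_1=O(T^o(n)).$$
Since $r\to0$, it follows that for large $n$
$$R_\pi(\theta,n)\ge\sum_{i=1}^W(n_i-n_{i-1})\,E_\theta\, g_\theta(\bar y^i)+\tfrac14E_\theta T^o(n),$$
$$T^a(n_i)\le(\tfrac12+\beta)n_i+O(T^o(n)).$$

Average over the prior. If $E\,T^o(n)>n^{3/4}$, the Bayes regret exceeds the claimed bound, which is of order $\sqrt n$.

Otherwise, the history up to period $n_i$ has average Fisher information at most $(1+2\beta)Qi/W+o(1)$. Apply the van Trees inequality to the estimators $\xi_1(\bar y^i)$. This gives
$$\liminf_{n\to\infty}\frac r\beta V_n\ \ge\ \frac1{1+2\beta}\sum_{i=1}^W\frac{Q/W}{Qi/W+40}-\frac Q{4K^2}.$$
Now let $W\to\infty$. $\square$

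### Proof of Lemma 3

First take $B_0$ samples from $o$ and discard them. Then follow the plan, sampling $j$ whenever $X_j(t)$ reaches a positive integer. Each outcome is then available by the time the plan needs it.

Apart from the initial samples, each count stays within $1$ of $X_j(t)$. Also $\sum_j\delta^jX_j(t)\le0$. So the choice of $B_0$ ensures (1).

Truncate the resulting sequence to $n$ samples, or pad it with samples from $o$. All means lie in $[0,1]$, so rounding down loses at most $k$ and truncation loses at most $B_0$. $\square$

### Proof of Lemma 4

The regret functions of feasible policies are continuous in $\theta$ and form a convex set. By the minimax theorem and Lemma 3, it suffices to bound the Bayes regret of one plan for each prior.

Let $x^*\in F$ be a measurably chosen optimal BFS for the random parameter $\theta$. Use blocks of length $1/p$, and complete the last block for the purpose of the analysis.

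At the start of a block, condition on the history $\mathcal H$. Put $\vartheta=E[\theta\mid\mathcal H,x^*]$, which lies in $\Theta$ by convexity. Use the BFS $x$ that (5) provides for the conditional law of $\vartheta$. Then
$$E[g_\theta(x)\mid\mathcal H]=E[\vartheta\cdot(x^*-x)\mid\mathcal H]\le E[g_\vartheta(x)\mid\mathcal H]\le\alpha+\gamma\max_{j:\,x_j>0}v_j.$$

Known populations have $v_j=0$. By (C$_p$), each unknown $j$ with $x_j>0$ yields a new outcome $Y$ during the block. Given $\mathcal H$, this outcome is sub-Gaussian with variance proxy $1+\frac14$, and $E[Y\mid\mathcal H,x^*]=\vartheta_j$. The variational formula for relative entropy therefore bounds $v_j$ by $\frac52$ times the conditional mutual information of $x^*$ and $Y$.

By the chain rule, the information about $x^*$ gained over all blocks is at most $\log|F|$. So the Bayes regret is at most $n\alpha+\frac\gamma p\cdot\frac52\log|F|$. $\square$

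### Proof of Lemma 5

Let $\Gamma$ be the second difference in the statement. Every $y\in P$ satisfies $g_{\theta+\Delta}(y)+g_{\theta-\Delta}(y)\ge\Gamma$, and both gaps are nonnegative.

By Pinsker's inequality, the laws of the history of $\pi'$ under $\theta+\Delta$ and $\theta-\Delta$ have a common part of mass at least $\frac12$. Integrating over this part gives $2\epsilon\ge\Gamma/2$. $\square$

### Proof of Proposition 1

We verify (5) for an arbitrary $\gamma>0$. Let $\vartheta$ have mean $\bar\vartheta$. Put $\theta^+_j=\min\{u_j,\bar\vartheta_j+\gamma v_j\}$, and let $x$ be an optimal BFS at $\theta^+$.

Let $\theta^0$ maximize the sum of the coordinates over the compact set
$$\{\theta\in\Theta:\ \theta\ge\theta^+,\ z(\theta)=z(\theta^+)\}.$$
Put $S=\{j:\theta^0_j+\eta\le u_j\}$. Each $j\in S$ is used by some optimal BFS at $\theta^0$, since otherwise $\theta_j^0$ could be raised without changing $z$.

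*The size of $S$.* Suppose $S\neq\emptyset$. Choose $j\in S$ that $\pi'$ samples at most $n/|S|$ times in expectation under $\theta^0$. Let $\theta'=\theta^0+\eta e_j$, where $e_j$ is the $j$-th unit vector. By (C$_p$), $g_{\theta'}(y)\ge\eta(p-y_j)$ for all $y\in P$. Pinsker's inequality gives
$$\frac p5=\frac\epsilon\eta\ \ge\ p-\frac1{|S|}-\frac\eta2\sqrt{\frac n{|S|}}.$$
Since $\eta\sqrt n>\frac12$, we have $1/|S|\le2\eta\sqrt{n/|S|}$. Hence $|S|\le10n\eta^2/p^2$.

*The expected gap.* For $j\in S$ we have $\theta_j^0\ge\bar\vartheta_j+\gamma v_j$. For $j\notin S$ we have $\vartheta_j-\theta_j^0\le\eta$. Therefore
$$z(\vartheta)\le z(\theta^0)+\max_j(\vartheta_j-\theta_j^0)\le z(\theta^+)+\eta+\sum_{j\in S}(\vartheta_j-\bar\vartheta_j-\gamma v_j)^+.$$
For $h>0$ we have $(s-h)^+\le s^2/(4h)$, so each summand has mean at most $1/(4\gamma)$. Also $z(\theta^+)-\bar\vartheta\cdot x\le\gamma\sum_jx_jv_j$.

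Thus (5) holds with $\alpha=\eta+5n\eta^2/(2p^2\gamma)$. Apply Lemma 4 with $\gamma=U/\sqrt{1+\log|F|}$. $\square$

### Proof of Lemma 6

Call $j$ *wide* if $u_j-l_j\ge2\eta$. Let $\Theta'$ be the box whose $j$-th factor is $[l_j+\eta,u_j-\eta]$ if $j$ is wide, and the midpoint of $\Theta_j$ otherwise.

Fix a wide $j$. Consider the set of points of $\Theta'$ where some optimal BFS uses $j$, and the set where some optimal BFS omits $j$. These two sets are closed and cover $\Theta'$. At a common point $\theta$ we would have
$$z(\theta+\eta e_j)\ge z(\theta)+p\eta=z(\theta)+5\epsilon,\qquad z(\theta-\eta e_j)\ge z(\theta).$$
This contradicts Lemma 5, because $\eta\le d$. Since $\Theta'$ is connected, one of the two sets is empty. So $j$ is used either by all BFS that are optimal somewhere on $\Theta'$, or by none of them.

Let $A$ be the set of wide populations of the first kind. Obtain $\Theta^\circ$ from $\Theta'$ by replacing each factor outside $A$ by its midpoint. Condition (C$_p$) gives $x_j\ge p$ for $j\in A$.

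Given $\theta\in\Theta$, let $\theta'$ be its projection on $\Theta'$. Then $\|\theta-\theta'\|_\infty\le\eta$, so $g_\theta(x)\le g_{\theta'}(x)+2\eta$. The points $\theta'$ and $\theta^\circ$ differ only in coordinates that no BFS optimal on $\Theta'$ uses. Hence $g_{\theta'}(x)=g_{\theta^\circ}(x)$. $\square$

### Proof of Proposition 2

Let $\vartheta$ have mean $\bar\vartheta$. Define $\theta^c\in\Theta^\circ$ coordinate by coordinate. Among the points of $\Theta_j^\circ$ at distance at least $d$ from both ends, let $\theta_j^c$ be the one nearest to $\bar\vartheta_j$. If there is no such point, let $\theta^c_j$ be the midpoint. Let $x$ be an optimal BFS at $\theta^c$.

For $\theta\in\Theta$ put
$$H=\max\{1,\lceil\|\theta^\circ-\theta^c\|_\infty/d\rceil\},\qquad \Delta=(\theta^\circ-\theta^c)/H.$$
The points $\theta^c+i\Delta$ lie in $\Theta^\circ$ for $i=-1,0,\dots,H$. The sequence $\varphi(i)=g_{\theta^c+i\Delta}(x)$ has $\varphi(-1)\ge0=\varphi(0)$. By Lemma 5 its second differences are at most $4\epsilon$. Summing twice gives
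$$g_{\theta^\circ}(x)=\varphi(H)\le4\epsilon H^2. \tag{9}$$

Put $\zeta=\max_{j\in A}|\theta_j-\bar\vartheta_j|$, with $\zeta=0$ if $A$ is empty. Then $H\le2+\zeta/d$. By (9) and Lemma 6,
$$g_\theta(x)\le2\eta+32\epsilon+32U\zeta^2.$$
For $\theta=\vartheta$ we have $E\zeta^2\le\sum_{j\in A}v_j\le p^{-1}\sum_jx_jv_j$. So (5) holds with $\alpha=2\eta+32\epsilon$ and $\gamma=32U/p$, and Lemma 4 applies. $\square$

### Proof of Lemma 7

**(i)** For $b\in J_0$, Lemma 5 gives
$$\int(d-|b'-b|)^+\,\mu(db')=f(b+d)+f(b-d)-2f(b)\le4\epsilon. \tag{10}$$
So the interval of length $d$ centred at $b$ has mass at most $8\epsilon/d=32Ud$. At most $|I|/d+1$ such intervals are needed to cover $I$.

**(ii)** Run $\pi'$ at a point $t\in I$ of the segment, and let $y$ be its frequency vector. For each breakpoint $b\in I$ and each level $v\in(f'(b-),f'(b+))$, consider the test that declares "$t>b$" if $y_a>v$, and "$t<b$" otherwise. We claim that
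$$g_t(y)\ge\sum_{b\in I}|t-b|\int_{f'(b-)}^{f'(b+)}\mathbf 1\{\text{test }(b,v)\text{ errs}\}\,dv. \tag{11}$$

Errors at some $b<t$ and at some $b>t$ cannot occur together, because the levels increase with $b$. Suppose the errors are at breakpoints below $t$, and let $t'$ be the smallest of these. Then
$$g_t(y)\ge g_t(y)-g_{t'}(y)=\int_{t'}^t(f'(s)-y_a)\,ds.$$
For $s\in(t',t)$, all erring levels that belong to breakpoints below $s$ lie in $[y_a,f'(s)]$. Integrating their total length over $s$ gives (11). The other case is symmetric.

The event $y_a>v$ says that $\pi'$ requests sample number $\lfloor nv\rfloor+1$ from $a$. So the test depends on $t$ only through the first $\lfloor nv\rfloor\le nw$ outcomes of $a$. By the Neyman–Pearson lemma, its error probabilities at $t=b+h$ and $t=b-h$ sum to at least $2\Phi(-h\sqrt{nw})$.

Let $d_b$ be the distance from $b$ to the nearer end of $I$. Take expectations in (11) and integrate over $t\in I$. Using $\int_0^\infty s\,\Phi(-s)\,ds=\frac14$ and $\Phi(-s)\le\frac12e^{-s^2/2}$ for $s\ge0$, we obtain
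$$\epsilon|I|\ \ge\ \int_I\int_0^{d_b}2h\,\Phi(-h\sqrt{nw})\,dh\,\mu(db)\ \ge\ \frac1{2nw}\int_I\big(1-2e^{-nwd_b^2/2}\big)\,\mu(db).$$

By (i), for each integer $i\ge0$ the points with $d_b\in[id,(i+1)d]$ have total mass at most $128Ud$. At these points the exponential is at most $e^{-pi^2/8}$, because $w\ge p$. Summing over $i$ shows that the exponential has integral at most $C_pUd$. This proves (ii). $\square$

### Proof of Proposition 3

If $J_0=\emptyset$, use throughout a BFS that is optimal at the midpoint of $J$. By Lemma 6 and (9) with $H=1$, its gap is at most $2\eta+4\epsilon$. Lemma 3 then gives the claim.

Otherwise use the plan $\pi^0$. It has at most $n$ blocks, and block $0$ costs at most $1/p\le U/p$. Fix $\theta\in\Theta$. For $i\ge1$, let $I_i$ be the closed interval between $\theta_a$ and $\hat\theta_i$, and let $\zeta_i$ be its length. Put
$$G_i=\int_{I_i\cap J_0}|b-\theta_a|\,\mu(db).$$
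These quantities, and $x^i$, are defined from the outcome sequence of $a$ whether or not block $i$ is reached.

*The gap of one block.* Let $t$ be the projection of $\theta_a$ on $J$, and let $b_i$ be the projection of $\hat\theta_i$ on $J_0$. Since $x^i_a$ is a subgradient of $f$ at $b_i$,
$$g_t(x^i)=f(t)-f(b_i)-x_a^i(t-b_i)\le\int|b-t|\,\mu(db),$$
where the integral is over the closed interval between $t$ and $b_i$.

The part of this integral outside the interior of $J_0$ and adjacent to $t$ is at most $4\epsilon$, by (10) applied at the corresponding end of $J_0$. Every remaining point $b$ lies in $I_i\cap J_0$ and satisfies $|b-t|\le|b-\theta_a|$. So Lemma 6 gives $g_\theta(x^i)\le2\eta+4\epsilon+G_i$. The regret of the plan is therefore at most
$$C_pU+\sum_{i=1}^{n-1}E\,[G_i/x_a^i]. \tag{12}$$
We split this sum at $i_0=\max\{U^2,n/N^2\}$.

*Early blocks.* The slopes of $f$ lie in $[p,1]$. By Lemma 7(i), each breakpoint in $J_0$ has mass at most $32Ud$. Hence
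$$\mu(J_0)\le\min\{1,\,16NU/\sqrt n\}\le16U/\sqrt{i_0}.$$
We have $G_i\le\mu(J_0)\zeta_i$ and $E\zeta_i\le i^{-1/2}$. So the terms with $i\le i_0$ contribute at most $32U/p$.

*Late blocks.* If $I_i\cap J_0$ is nonempty, it contains $b_i$. By Lemma 7(i), all one-sided slopes of $f$ on this set are at most
$$\bar w_i=x_a^i+32U(\zeta_i+d).$$
Lemma 7(ii) now gives
$$G_i=\int_0^{\zeta_i}\mu\{b\in I_i\cap J_0:|b-\theta_a|\ge h\}\,dh\ \le\ U\bar w_i\zeta_i^2+C_pUd\,\zeta_i.$$
Divide by $x^i_a\ge p$ and take expectations. Since $E\zeta_i^2=1/i$, $E\zeta_i^3\le Ci^{-3/2}$ and $d\le i^{-1/2}$,
$$E\,[G_i/x_a^i]\le\frac Ui+C_p\Big(\frac{U^2}{i^{3/2}}+\frac U{\sqrt{ni}}\Big).$$

Sum over $i_0<i<n$. The first term contributes at most $U(1+2\log N)$, because $n/i_0\le N^2$. The other two contribute at most $C_pU$, because $i_0\ge U^2$.

Thus (12) is at most $(2\log N+C_p)U$, and Lemma 3 completes the proof. $\square$
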